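# Limits of Scenario Weighting in Log-Barrier Decomposition for Two-Stage Stochastic Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra and Özevin [8] proved that log-barrier decomposition solves a two-stage stochastic convex quadratic program, with $n$ first stage variables and $K$ scenarios of $m$ variables each, in $O(\sqrt{n+mK}\,\ln(\mu^0/\epsilon))$ short steps. When each scenario is a single inequality, the point-dependent weights of Lee and Sidford replace $K$ by $n$, up to logarithms. We prove lower bounds on what one weight per scenario can achieve for larger scenarios. We work with a linear objective, cost-free recourse and no first stage barrier.

For each fixed $r\ge2$ we construct problems with $n=O(K^{1/r})$ and $m$ polylogarithmic in $K$ on which reducing the gap by a factor $\epsilon$ takes $\Omega(\sqrt{mK}\,\ln(1/\epsilon))$ short steps. This holds for all weights that, throughout the feasible set, satisfy a normalization condition and a stability condition and sum to at most $K^2$.

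We also study self-concordant barriers whose gradient is a nonnegative combination of the gradients of the scenario barriers. For square recourse matrices and fixed $m$, their best worst-case parameter is $\min\{K,n^m\}$, up to a factor $O(\ln^3K)$. If the second stage has one degree of freedom, the parameter can be forced to be at least $m(K-1)$ with $n=6$ and $m=5$. Unit weights give $mK$.

## 1. Introduction

Consider the two-stage stochastic convex quadratic program with $K$ scenarios

$$\min\ \tfrac12x^TGx+c^Tx+\sum_{i=1}^K\rho_i(x)\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1.1}$$

where $x\in\mathbb R^n$, the probabilities are absorbed in the costs, and

$$\rho_i(x):=\min\{\tfrac12y^TH_iy+d_i^Ty:\ W_iy=h_i-T_ix,\ y\in\mathbb R^m_+\}. \tag{1.2}$$

Subtracting $\mu\sum_l\ln y_l$ from the objective in (1.2) gives a smooth function $\rho_i(\mu,x)$. Zhao [14], in the linear case, and Mehrotra and Özevin [8], in the quadratic case, showed that these functions yield a self-concordant family. The resulting short-step method needs $O(\sqrt{n+mK}\,\ln(\mu^0/\epsilon))$ first stage Newton steps to reduce $\mu$ from $\mu^0$ to $\epsilon$. (Theorem 4.1 in the preprint of [8] prints $n+m$; its proof, through Lemma 5.2 there, gives $n+mK$.)

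In applications $K$ is by far the largest of the three numbers. A natural way to reduce its influence is to give scenario $i$ its own barrier parameter $\mu w_i$. This preserves the form of the subproblems and replaces $mK$ by $m\sum_iw_i$. Mehrotra and Özevin [9] studied constant weights and obtained a bound independent of $K$ under a probabilistic assumption.

For single inequalities, weights that depend on $x$ remove the need for such an assumption. The volumetric barrier of Vaidya [13] uses weights of this kind, and those of Lee and Sidford [4, 5] sum to $n$ up to logarithms. The Lewis weights behind the latter construction have block versions [7, 11]. Liu, Peng, Tang, Weng and Yang [6] state the extension of the Lee–Sidford method to blocks of constant size as an open problem. One might therefore hope for scenario weights that sum to about $n$, or at least to a polynomial in $n$, $m$ and $\ln K$.

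We show that stable weights of this kind do not exist. In the setting of Section 2 we prove the following.

1. There are problems with $n=O(K^{1/r})$ and $m=O((\ln K)^{2r-2})$ on which no normalized and stable weighting of total at most $K^2$ improves the short-step bound of [8] by more than a constant factor. With constant $m$, the exponent of $K$ can be forced arbitrarily close to $1/2$ (Theorem 4.1 and Corollary 4.1).
2. Suppose that the weighted gradient is the gradient of a self-concordant barrier and that the matrices $W_i$ are square. For fixed $m$, the Lee–Sidford parameter $n$ then becomes $\min\{K,n^m\}$, up to logarithms. We prove both the lower and the upper bound (Theorems 4.2 and 4.3).
3. For these barriers, a second stage with one degree of freedom removes the cap $n^m$. With $n=6$ and $m=5$, reweighting may save no more than the contribution of one scenario (Theorem 4.4).

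The closest earlier lower bound is that of Nesterov and Nemirovskii [10, Proposition 2.3.6], by which every barrier for $\mathbb R^n_+$ has parameter at least $n$. It is the case $m=1$ of Theorem 4.2. Deza, Nematollahi and Terlaky [3] proved nearly tight iteration bounds for the unweighted log barrier, and we borrow their device of repeating inequalities with geometrically graded multiplicities. The bound of Allamigeon, Gaubert and Vandame [1] covers all self-concordant barriers, but it concerns strong polynomiality and is consistent with $O(\sqrt n\ln(1/\epsilon))$ steps. We know of no earlier result that forces point-dependent weights to have a total much larger than $n$.

Section 2 defines the weightings and states the assumptions. Section 3 constructs the main family of problems and bounds the total weight on it. Section 4 describes the algorithm and states the theorems, which are proved in Section 5.

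We write $\nabla,\nabla^2,\nabla^3$ for derivatives with respect to the vector argument, including Jacobians, and a prime for the derivative along a curve. We put $[q]:=\{1,\dots,q\}$ and $\|h\|_M:=(h^TMh)^{1/2}$.

## 2. Problem Formulation and Assumptions

We take $G=0$, $H_i=0$ and $d_i=0$, and each $W_i$ has full row rank. Then $\rho_i(\mu,x)=\mu\phi_i(x)$, where

$$\phi_i(x):=\min\Big\{-\sum_{l=1}^m\ln y_l:\ W_iy=h_i-T_ix,\ y>0\Big\}. \tag{2.1}$$

The minimum is attained in all problems considered here. Let $\mathcal F$ be the intersection of the domains of the $\phi_i$. We assume that it is nonempty and contains no line. The problem is to minimize $c^Tx$ over the closure of $\mathcal F$.

We omit the first stage constraints and their barrier. In our examples the closure of $\mathcal F$ is a pointed cone, so $x\ge0$ is redundant in suitable coordinates.

A *weighting* is a map $w:\mathcal F\to\mathbb R^K_+$. It may depend in any way on the data, including $c$. The gradient and the Newton matrix assembled from the scenarios are

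$$g(x):=\sum_iw_i(x)\nabla\phi_i(x),\qquad \Omega(x):=\sum_iw_i(x)\nabla^2\phi_i(x).$$

We put $|w(x)|:=\sum_iw_i(x)$ and $\bar w:=\sup_{\mathcal F}|w|$. The following assumptions, each required for all $x\in\mathcal F$, are invoked as needed.

**A1** (normalization). If $p$ is a recession direction of $\mathcal F$ and $x-p\notin\mathcal F$, then $-g(x)^Tp\ge1$.

**A2** (stability, with constant $\Lambda\ge1$). The map $g$ is continuously differentiable, and $h^T\nabla g(x)h\ge(1-\Lambda)\,h^T\Omega(x)h$ for all $h$.

**A3** (size). $|w(x)|\le K^2$.

Assumption A1 prevents the weights from simply being scaled down. The matrix $\nabla g-\Omega$ is the effect of re-evaluating the weights after a step, and A2 bounds it from one side only. For $\Lambda=1$, A2 says that $g$ is monotone. Unit weights satisfy A1–A3.

Recall that a self-concordant barrier with parameter $\vartheta$ is a convex $C^3$ function $\Phi$ on $\mathcal F$ that tends to infinity at the boundary and satisfies

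$$|\nabla^3\Phi[h,h,h]|\le2\|h\|_{\nabla^2\Phi}^3,\qquad (\nabla\Phi^Th)^2\le\vartheta\|h\|^2_{\nabla^2\Phi}.$$

**Definition 2.1** A *weighted barrier* is a self-concordant barrier $\Phi$ on $\mathcal F$ such that $\nabla\Phi=g$ for some weighting.

This includes every self-concordant barrier of the form $\Psi(\phi_1,\dots,\phi_K)$ with $\Psi$ differentiable and nondecreasing. For $m=1$ the logarithmic, volumetric and Lee–Sidford barriers have this form.

If all $h_i$ vanish, then $\phi_i(tx)=\phi_i(x)-m\ln t$, and therefore

$$\Omega(x)x=-g(x),\qquad -g(x)^Tx=m|w(x)|. \tag{2.2}$$

The next lemma shows that A1 and A2 follow from the properties on which Newton analyses usually rest.

**Lemma 2.1**

(i) *The weighting of a weighted barrier satisfies A1, and A2 with $\Lambda=1$. If all $h_i$ vanish, then $\vartheta\ge m\bar w$.*

(ii) *Suppose that the $W_i$ are square and that $x+h\in\mathcal F$ whenever $x\in\mathcal F$ and $\|h\|_{\Omega(x)}<1$. Then A1 holds.*

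(iii) *Suppose that at each $x$ the matrix $\Omega$ is positive definite and the linearized Newton iteration $I-\theta\Omega^{-1}\nabla g$ is nonexpansive in $\|\cdot\|_\Omega$ for some $\theta>0$. If $g$ is $C^1$, then A2 holds with $\Lambda=1$.*

**Proof.** (i) We use three facts from [10, Sections 2.1 and 2.3]. The open unit ellipsoid of $\nabla^2\Phi(x)$ around $x$ lies in $\mathcal F$. A recession direction $p$ satisfies $\|p\|_{\nabla^2\Phi(x)}\le-\nabla\Phi(x)^Tp$. Finally, $\nabla\Phi(x)^T(z-x)\le\vartheta$ for $z$ in the closure of $\mathcal F$. The first two facts give A1, and convexity gives A2. The third, with $z=0$ and (2.2), gives $\vartheta\ge m\bar w$.

(ii) Let $p\ne0$ be a recession direction. Let $\lambda_{il}\ge0$ be the relative change of the $l$th variable of scenario $i$ between $x$ and $x+p$, and put $\lambda:=\max\lambda_{il}$. Then

$$x-p/\lambda\notin\mathcal F,\qquad p^T\Omega p=\sum_{i,l}w_i\lambda_{il}^2\le-\lambda\,g^Tp. \tag{2.3}$$

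The hypothesis gives $\lambda^2\le p^T\Omega p$, so $-g^Tp\ge\lambda$. If $x-p\notin\mathcal F$, then $\lambda\ge1$.

(iii) Expanding $\|h-\theta\Omega^{-1}\nabla g\,h\|^2_\Omega\le\|h\|^2_\Omega$ gives $h^T\nabla g\,h\ge0$. ∎

Assumption A1 alone does not force a dependence on $K$. A maximizer of $\ln\det\Omega-|w|$ over $w\ge0$ has $|w|=n$ and $\nabla^2\phi_i\preceq\Omega$ for all $i$. For square $W_i$ it therefore satisfies A1, by part (ii).

## 3. The Total Weight of a Stable Weighting

### 3.1 Construction of the Problems

Fix positive integers $r,q$ and multiplicities $m_1,\dots,m_r$. The scenarios are the $K=q^r$ words $u\in[q]^r$. The first stage variables are $v_{j,k}$ for $j\le r$ and $a_{j,k}$ for $j<r$, where $k\in[q]$. The *slack of level $j$* of scenario $u$ is

$$s_j(u,x):=v_{j,u_j}+\sum_{l<j}a_{l,u_l}. \tag{3.1}$$

We identify points that have the same slacks, so $n<2rq$ and $\mathcal F$ contains no line. The second stage has $W_u=I$ and $h_u=0$, and $y$ lists $s_j(u,x)$ exactly $m_j$ times. Thus $m=\sum_jm_j$, and we have

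$$\phi_u(x)=-\sum_{j=1}^rm_j\ln s_j(u,x).$$

As the objective we take

$$c^Tx:=\frac1K\sum_u\sum_{j=1}^rs_j(u,x), \tag{3.2}$$

whose optimal value is $0$. For a word $\sigma$ of length at most $r$, let $S_\sigma$ be the set of scenarios beginning with $\sigma$. For any set $S$ of scenarios, put $w(S,x):=\sum_{u\in S}w_u(x)$.

In the rest of this section $r,q\ge2$, the integer $\kappa$ satisfies $3\le\kappa\le K$, and

$$m_j:=(2\kappa^2)^{r-j},\qquad\text{so that}\qquad\sum_{l>j}m_l\le m_j/\kappa^2. \tag{3.3}$$

We fix a weighting that satisfies A1–A3.

### 3.2 Transport of Weight along a Curve

By A1, a scenario must carry weight near its own facet. We show that it cannot lose much of this weight on the way to the middle of the cone. The reason is that we can shrink a slack of high multiplicity while the slacks of higher levels grow. The barriers of one group of scenarios then increase at a nearly constant rate, the other barriers hardly change, and A2 keeps the weight of the group from falling quickly.

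**Lemma 3.1** *Let $S$ be a set of scenarios, let $j<r$ and $\tau\ge1$, and let $x(t)$, $0\le t\le\tau$, be a $C^2$ curve in $\mathcal F$. Suppose that each function $s(t)=s_l(u,x(t))$ satisfies*

- *$s'=0$ if $l<j$;*
- *$s'=-s/\kappa$ if $u\in S$ and $l=j$;*
- *$0\le s'=s''\le s$ if $u\in S$ and $l>j$;*
- *$|s'|,|s''|\le K^{-6}s$ if $u\notin S$ and $l\ge j$.*

*Then*

$$w(S,x(\tau))\ge e^{-5\Lambda\tau/\kappa}\,w(S,x(0))-2K^{-2}.$$

**Proof.** Put $\omega(t):=w(S,x(t))$, $\varepsilon:=2\kappa K^{-4}$ and

$$f(t):=\frac{\kappa}{m_j}\,g(x(t))^Tx'(t)=-\frac\kappa{m_j}\sum_uw_u\sum_lm_l\frac{s'}{s}.$$

By (3.3), a scenario $u\in S$ contributes between $(1-1/\kappa)w_u$ and $w_u$ to $f$. By A3 and $\sum_{l\ge j}m_l\le2m_j$, the other scenarios contribute at most $\varepsilon$ in absolute value. Hence

$$(1-1/\kappa)\,\omega-\varepsilon\le f\le\omega+\varepsilon. \tag{3.4}$$

Next, $f'=(\kappa/m_j)(x'^T\nabla g\,x'+g^Tx'')$, so A2 gives

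$$f'\ge-\frac\kappa{m_j}\sum_uw_u\sum_lm_l\Big[(\Lambda-1)\Big(\frac{s'}s\Big)^2+\frac{s''}s\Big].$$

For $u\in S$ the bracket equals $\Lambda/\kappa^2$ at level $j$ and is at most $\Lambda$ at higher levels. For $u\notin S$ it is at most $\Lambda K^{-6}$. It vanishes at levels below $j$. Using (3.3), then (3.4) and $\kappa\ge3$, we obtain

$$f'\ge-\frac{2\Lambda}\kappa\omega-\Lambda\varepsilon\ge-\frac{3\Lambda}{\kappa}\tilde f,\qquad\text{where }\tilde f:=f+\varepsilon+\kappa\varepsilon/3.$$

Therefore $\tilde f(\tau)\ge e^{-3\Lambda\tau/\kappa}\tilde f(0)$. By (3.4),

$$\tilde f(0)\ge(1-1/\kappa)\,\omega(0)\ge e^{-2/\kappa}\omega(0),\qquad \tilde f(\tau)\le\omega(\tau)+\kappa\varepsilon.$$

Since $\Lambda\tau\ge1$ and $\kappa\varepsilon\le2K^{-2}$, the lemma follows. ∎

### 3.3 A Lower Bound at Every Point

**Proposition 3.1** *Let $x\in\mathcal F$, and suppose that the slacks of $x$ of levels $2,\dots,r$ are within a factor $R$ of one another. Then*

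$$|w(x)|\ge K\big(3R\,K^{3r(r-1)}\big)^{-5\Lambda/\kappa}-1.$$

**Proof.** Put $B_j:=K^{6(r-j)}$ and $\tau_0:=\ln(3R)$.

We first normalize $x$. Multiplying each $v_{1,k}$ by its own positive constant, and all other variables by a common positive constant, changes each $\phi_u$ by an additive constant. Composing $w$ with such a map preserves A1–A3. We may therefore assume that $v_{1,k}=e^{-\tau_0/\kappa}$ at $x$ for all $k$, and that the slacks of $x$ of levels at least 2 lie in $[2B_1,2RB_1]$.

For a word $\sigma$ of length $j$, $0\le j<r$, define the point $x^\sigma$ by

$$a_{l,\sigma_l}=0,\quad v_{l,\sigma_l}=B_l^{1/\kappa}\qquad(l\le j),$$

with $a_{l,k}=B_l-1$ and $v_{l,k}=1$ for all remaining variables.

*Words of length $r-1$.* At $x^\sigma$, scenario $(\sigma,k)$ has last slack $1$. Every other scenario ending in $k$ has last slack at least $K^6$. We apply A1 to the unit vector of $v_{r,k}$. Since $m_r=1$, this gives $w_{(\sigma,k)}(x^\sigma)+K^2K^{-6}\ge1$. Hence

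$$w(S_\sigma,x^\sigma)\ge q-qK^{-4}. \tag{3.5}$$

*Deleting a letter.* Let $\sigma$ have length $j$, $1\le j<r$, and let $\sigma^-$ be $\sigma$ without its last letter. We join $x^\sigma$ to $x^{\sigma^-}$ by moving two variables:

$$a_{j,\sigma_j}=e^t-1,\qquad v_{j,\sigma_j}=(B_je^{-t})^{1/\kappa},\qquad0\le t\le\ln B_j.$$

We check the hypotheses of Lemma 3.1 with $S=S_\sigma$. Slacks of levels below $j$ do not move. For $u\in S_\sigma$, the slack of level $j$ equals $v_{j,\sigma_j}$, and the higher slacks satisfy $s'=s''=e^t\le s$. If $u_j\ne\sigma_j$, no slack of $u$ moves.

In the remaining case $u_l\ne\sigma_l$ for some $l<j$. The slacks of $u$ of levels at least $j$ are then at least $B_{j-1}=K^6B_j$, and their first two derivatives are at most $B_j$ in absolute value. The lemma gives

$$w(S_\sigma,x^{\sigma^-})\ge B_j^{-5\Lambda/\kappa}\,w(S_\sigma,x^\sigma)-2K^{-2}. \tag{3.6}$$

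The $q$ words with the same $\sigma^-$ lead to the same point $x^{\sigma^-}$, and their sets $S_\sigma$ partition $S_{\sigma^-}$. Their bounds (3.6) can therefore be added.

*From $x^\emptyset$ to $x$.* For $0\le t\le\tau_0$, let $v_{1,k}=e^{-t/\kappa}$ and let the other variables follow

$$x^\emptyset+\frac{e^t-1}{e^{\tau_0}-1}(x-x^\emptyset).$$

A slack of level at least 2 starts in $[B_1,2B_1]$, so it grows by a factor between $1$ and $2R\le e^{\tau_0}$. It thus has the form $\alpha+\beta e^t$ with $\alpha,\beta\ge0$. Lemma 3.1, with $j=1$ and $S$ the set of all scenarios, gives

$$|w(x)|\ge(3R)^{-5\Lambda/\kappa}|w(x^\emptyset)|-2K^{-2}. \tag{3.7}$$

Now combine (3.5)–(3.7) and use $\prod_{j<r}B_j=K^{3r(r-1)}$. The lemma was applied at most $K$ times, so the additive errors total at most $K^{-3}+2/K\le1$. ∎

## 4. The Weighted Decomposition Algorithm

The algorithm below extends the short-step method of [8] by allowing a new weighting at every iteration. For $\Omega(x)\succ0$, the proximity measure of [8] becomes

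$$\delta(\mu,x):=\|c/\mu+g(x)\|_{\Omega(x)^{-1}}.$$

### 4.1 Algorithm

**Initialization.** Set $x=x^0\in\mathcal F$.

**Step 1.** If $c^Tx$ is within $\epsilon$ of the optimal value, stop.

**Step 2.**

2.1. Choose $\mu>0$ and a weighting with $\Omega(x)\succ0$ and $\delta(\mu,x)\le1/2$.

2.2. Choose $\Delta x$ with $\|\Delta x\|_{\Omega(x)}\le1$ and $x+\Delta x\in\mathcal F$.

2.3. Replace $x$ by $x+\Delta x$ and return to Step 1.

No schedule for $\mu$ is imposed, and $\Delta x$ need not be the Newton direction.

### 4.2 Complexity Results

**Theorem 4.1** *Let $r,q\ge2$, $K=q^r$ and $3\le\kappa\le K$ be integers, and suppose that*

$$K_*:=K^{1-20\Lambda r^2/\kappa}-1\ge2.$$

*Consider the problem (3.1)–(3.3), which has $n<2rq$ and $m\le2(2\kappa^2)^{r-1}$.*

(i) *Every weighting that satisfies A1 and A2 has $\bar w\ge K_*$.*

(ii) *If every weighting chosen by the algorithm satisfies A1–A3, the algorithm takes at least $\frac16\sqrt{mK_*}\,\ln(c^Tx^0/\epsilon)$ steps.*

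The choices $\kappa=\lceil40\Lambda r^2\ln K\rceil$ and $\kappa=\lceil20\Lambda r^2/\gamma\rceil$ give the two parts of the following corollary.

**Corollary 4.1** *Fix $r\ge2$, $\Lambda\ge1$ and $0<\gamma<1$. For all large $q$ there are problems with $K=q^r$ and $n<2rK^{1/r}$ on which, under A1–A3, the number of steps is at least*

(i) *$\frac19\sqrt{mK}\,\ln(c^Tx^0/\epsilon)$, with $m=O((\ln K)^{2r-2})$;*

(ii) *$\frac19\sqrt{mK^{1-\gamma}}\,\ln(c^Tx^0/\epsilon)$, with $m$ independent of $K$.*

Part (i) matches the upper bound of [8] up to a constant factor. By part (ii), under A1–A3 there is no bound of the form $C(m)\,(n\ln K)^{C_0}\ln(c^Tx^0/\epsilon)$ with an absolute exponent $C_0$, whatever the function $C$.

For weighted barriers no scenario needs to repeat an inequality, and the lower bound is exact.

**Theorem 4.2** *Let $m,q\ge1$. Consider (3.1) with $r=m$ and all multiplicities equal to one, so that $n<2mq$ and $K=q^m$. Every weighted barrier has parameter at least $mK$, the value attained by unit weights.*

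**Theorem 4.3** *Suppose that all $W_i$ are square and $K\ge2$. Then there is a weighted barrier with parameter at most*

$$625\,m^2\binom{n+m}{m}(2+\ln K)^3.$$

For fixed $m$, consider all problems with square recourse matrices, at most $n$ variables and at most $K$ scenarios, where $n\ge2m$. By these two theorems and the bound for unit weights, the worst case of the best parameter lies between $\Omega(\min\{K,n^m\})$ and $O(\min\{K,n^m\ln^3K\})$.

The last theorem shows that Theorem 4.3 does not extend to second stages in which (2.1) involves a minimization.

**Theorem 4.4** *For every $K\ge3$ there is a problem with $n=6$, $m=5$ and one fixed $4\times5$ recourse matrix on which every weighted barrier has parameter at least $5(K-1)$. Its constraint data are integers with $O(K^4)$ bits.*

## 5. Analysis of the Algorithm and of Weighted Barriers

### 5.1 Complexity of the Short-Step Algorithm

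Let $p^1$ be the point with all $v_{j,k}=1$ and all $a_{j,k}=0$. All its slacks equal $1$.

Part (i) of Theorem 4.1 is trivial if A3 fails. Otherwise it follows from Proposition 3.1 at $p^1$, with $R=1$. For part (ii) we show that every approximately centered point has large total weight.

**Lemma 5.1** *In the setting of Theorem 4.1, assume A1–A3. If $\delta(\mu,x)\le1/2$, then $|w(x)|\ge K_*$.*

**Proof.** Let $p\ne0$ be a recession direction, and let $\lambda$ be as in (2.3). By A1 we have $\lambda\le-g^Tp$, so (2.3) gives $\|p\|_\Omega\le-g^Tp$. Since $|c^Tp/\mu+g^Tp|\le\delta\|p\|_\Omega$, it follows that

$$-\tfrac12g^Tp\le c^Tp/\mu\le-\tfrac32g^Tp. \tag{5.1}$$

Let $s_{\min}$ and $s_{\max}$ be the extreme slacks of $x$. By A1 and (5.1),

$$1/s_{\min}\le-g^Tp^1\le2r/\mu.$$

Taking $p=x$ in (5.1) and using (2.2) and A3, we get

$$s_{\max}\le Kc^Tx\le\tfrac32\mu mK^3.$$

Proposition 3.1 therefore applies with $R=3rmK^3$. Since $m\le K^{2r-1}$ and $9r\le K^3$, we have $3R\,K^{3r(r-1)}\le K^{3r^2-r+5}\le K^{4r^2}$. ∎

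Consider one iteration and put $\nu:=m|w(x)|$. Then $\nu\ge mK_*\ge36$. By (2.2), $\|g\|_{\Omega^{-1}}=\sqrt\nu$, and hence

$$|c^T\Delta x|\le\mu\big(\sqrt\nu+\tfrac12\big)\le\tfrac32\mu\sqrt\nu.$$

By (5.1), $c^Tx\ge\mu\nu/2$. The iteration thus lowers $\ln c^Tx$ by at most

$$-\ln(1-3/\sqrt\nu)\le6/\sqrt{mK_*}.$$

Summing over the iterations proves Theorem 4.1. ∎

### 5.2 The Lower Bound for Square Recourse Matrices

Let $\Phi$ be a weighted barrier for the problem of Theorem 4.2. By Lemma 2.1(i), A1 holds, $\bar w$ is finite, and it suffices to prove $\bar w\ge K$. Along any curve we have $\Phi'=\sum_uw_u\phi_u'$. We compare two curves with the same endpoints.

For $1\le j\le m$ and a word $\sigma$ of length $j-1$, let $\mathcal Z(\sigma)\subset\mathcal F$ be the set of points such that

- $a_{l,\sigma_l}=0$ for $l<j$, and all other $a_{l,k}$ equal $1$;
- $v_{l,k}\in(0,1]$ for $l\le j$, and $v_{l,k}=1$ for $l>j$.

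**Lemma 5.2** *There are constants $C_1,\dots,C_m$ with the following property. For every $\sigma$ of length $j-1$, every $x\in\mathcal Z(\sigma)$, every $k\in[q]$ and every $\tau\ge0$, multiplying $v_{j,k}$ by $e^{-\tau}$ increases $\Phi$ by at least $q^{m-j}\tau-C_j$.*

**Proof.** We use downward induction on $j$. For $j=m$, the variable $v_{m,k}$ equals the last slack of scenario $(\sigma,k)$. By A1, $-v_{m,k}\,\partial\Phi/\partial v_{m,k}\ge1$, so we may take $C_m=0$.

For $j<m$, put $\sigma^+:=(\sigma,k)$. We carry out the multiplication in four moves.

1. Lower $a_{j,k}$ from $1$ to $0$. No slack increases, so $\Phi$ does not decrease. The new point lies in $\mathcal Z(\sigma^+)$.

2. Multiply $v_{j+1,1},\dots,v_{j+1,q}$ by $e^{-\tau}$, one after another. We stay in $\mathcal Z(\sigma^+)$, so by induction $\Phi$ gains at least $q^{m-j}\tau-qC_{j+1}$.

3. For $0\le t\le\tau$, multiply $v_{j,k}$ by $e^{-t}$ and set all $v_{j+1,k'}=e^{t-\tau}$. For $u\in S_{\sigma^+}$ the product $s_js_{j+1}$ is constant, so $\phi_u'=0$. For every other $u$, the slack $s_j$ does not increase and $s_{j+1}\ge1$, so $\phi_u'\ge-e^{t-\tau}$. Thus $\Phi$ loses at most $\bar w$.

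4. Raise $a_{j,k}$ back to $1$. Every slack that moves is at least $1$ and changes by $1$, so $\Phi$ loses at most $m\bar w$.

The net effect is to multiply $v_{j,k}$ by $e^{-\tau}$. Hence $C_j:=qC_{j+1}+(m+1)\bar w$ has the required property. ∎

Now start from the point whose variables all equal $1$, and multiply every $v_{1,k}$ by $e^{-\tau}$. If this is done one variable at a time, Lemma 5.2 shows that $\Phi$ gains at least $K\tau-qC_1$. If it is done simultaneously, every $\phi_u$ increases at unit rate, so the gain is at most $\bar w\tau$. Letting $\tau\to\infty$ gives $\bar w\ge K$, which proves Theorem 4.2. ∎

### 5.3 The Upper Bound for Square Recourse Matrices

Here $P_i:=e^{-\phi_i}$ is a polynomial of degree at most $m$. Let $\pi(x)\in\mathbb R^N$ list a basis of the span of the $P_i$, so that $N\le\binom{n+m}m$. Then $P_i=b_i^T\pi$ for nonzero vectors $b_i$ that span $\mathbb R^N$.

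We apply the Lee–Sidford construction [5] to the vectors $b_i$, in its formulation through ellipsoids (see [2, 12]). Self-concordance needs a separate proof because $\pi$ is not affine.

Put $p:=2+\ln K$. For $z\in\mathbb R^K$ and $M\succ0$, define

$$\gamma_i:=e^{z_i}(b_i^TMb_i)^{1/2},\qquad F(z,M):=-\tfrac12\ln\det M+\frac1p\sum_i\gamma_i^p,\qquad\Psi(z):=\min_MF(z,M).$$

In $M$, the function $F$ has a positive definite Hessian and tends to infinity at the boundary of the cone and at infinity. The minimizer is therefore unique and smooth in $z$.

At the minimizer, put $w_i:=\partial\Psi/\partial z_i=\gamma_i^p>0$, and let $\hat b_i$ be the unit vector along $M^{1/2}b_i$. Stationarity reads

$$M^{-1}=\sum_iw_i^{1-2/p}e^{2z_i}b_ib_i^T,\qquad\text{that is,}\qquad\sum_iw_i\hat b_i\hat b_i^T=I. \tag{5.2}$$

In particular, $\sum_iw_i=N$ and $w_i\le1$. We write $\|d\|_w^2:=\sum_iw_id_i^2$.

**Lemma 5.3**

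(i) *If $d_i=e^{z_i}b_i^T\zeta$ for some $\zeta\in\mathbb R^N$ and all $i$, then $\|d\|_\infty\le3\|d\|_w$.*

(ii) *For every $d\in\mathbb R^K$ we have $0\le\nabla^2\Psi[d,d]\le p\|d\|_w^2$ and*

$$|\nabla^3\Psi[d,d,d]|\le\big(3p\|d\|_\infty+10p^{3/2}\|d\|_w\big)\nabla^2\Psi[d,d].$$

**Proof.** (i) By the Cauchy–Schwarz inequality, (5.2) and Hölder's inequality,

$$d_i^2\le\gamma_i^2\,\zeta^TM^{-1}\zeta\le\sum_kw_k^{1-2/p}d_k^2\le\|d\|_w^{2-4/p}\big(K\|d\|_\infty^2\big)^{2/p}.$$

Hence $\|d\|_\infty\le K^{1/(p-2)}\|d\|_w\le3\|d\|_w$.

(ii) For symmetric $X$, let $f(t):=F(z+td,\,M^{1/2}e^{2tX}M^{1/2})$. Up to an affine function of $t$,

$$f(t)=\frac1p\sum_iw_ie^{p\ell_i(t)},\qquad\ell_i(t):=td_i+\tfrac12\ln\big(\hat b_i^Te^{2tX}\hat b_i\big).$$

All derivatives below are taken at $t=0$. We have $\ell_i'=d_i+\hat b_i^TX\hat b_i$. The numbers $\ell_i''/2$ and $\ell_i'''/4$ are the second and third central moments of the spectral measure of $X$ at $\hat b_i$. Thus $\ell_i''\ge0$ and $|\ell_i'''|\le4\|X\|\ell_i''$, where $\|X\|$ is the spectral norm. Moreover,

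$$f''=\sum_iw_i(p\ell_i'^2+\ell_i''),\qquad f'''=\sum_iw_i(p^2\ell_i'^3+3p\ell_i'\ell_i''+\ell_i''').$$

For every $X$ we have $f(t)\ge\Psi(z+td)$, with equality at $0$. The choice $X=0$ gives $\nabla^2\Psi[d,d]\le p\|d\|_w^2$.

Now choose $X$ so that $M^{1/2}e^{2tX}M^{1/2}$ agrees to first order with the minimizer at $z+td$. By stationarity, $f(t)-\Psi(z+td)=O(t^4)$. Therefore $f''=\nabla^2\Psi[d,d]$, which is thus nonnegative, and $f'''=\nabla^3\Psi[d,d,d]$.

From $f''\le p\|d\|_w^2$ we get $\|\ell'\|_w\le\|d\|_w$ and $\sum_iw_i\ell_i''\le p\|d\|_w^2$. By (5.2),

$$\operatorname{tr}X^2=\sum_iw_i\big(\ell_i''/2+(\ell_i'-d_i)^2\big)\le(p/2+4)\|d\|_w^2\le4p\|d\|_w^2.$$

Finally,

$$|f'''|\le(3p\|\ell'\|_\infty+4\|X\|)f''\le(3p\|d\|_\infty+5p\|X\|)f'',$$

and $\|X\|\le2\sqrt p\,\|d\|_w$ gives the claim. ∎

Define $\Phi_0(x):=\Psi(\phi_1(x),\dots,\phi_K(x))$, so that $\nabla\Phi_0=\sum_iw_i\nabla\phi_i$. For $h\ne0$, put $\beta_i:=\nabla\phi_i^Th$ and $\alpha_i:=\nabla^2\phi_i[h,h]$. Since $\mathcal F$ contains no line, we may scale $h$ so that

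$$\nabla^2\Phi_0[h,h]=\nabla^2\Psi[\beta,\beta]+\sum_iw_i\alpha_i=1.$$

From $\beta_i^2\le m\alpha_i$ we get $\|\beta\|_w\le\sqrt m$. The two vectors with entries

$$-\beta_i=\nabla P_i^Th/P_i,\qquad\beta_i^2-\alpha_i=\nabla^2P_i[h,h]/P_i$$

have the form required in Lemma 5.3(i). The first gives $\|\beta\|_\infty\le3\sqrt m$. The second, together with $\|\alpha\|_w^2\le\|\alpha\|_\infty$, gives

$$\|\alpha\|_\infty\le9m+3\big(3m+\|\alpha\|_\infty^{1/2}\big).$$

Hence $\|\alpha\|_w\le\|\alpha\|_\infty^{1/2}\le6\sqrt m$. By the chain rule,

$$\nabla^3\Phi_0[h,h,h]=\nabla^3\Psi[\beta,\beta,\beta]+3\nabla^2\Psi[\beta,\alpha]+\sum_iw_i\nabla^3\phi_i[h,h,h].$$

We bound the three terms using Lemma 5.3(ii), the Cauchy–Schwarz inequality and $|\nabla^3\phi_i[h,h,h]|\le2\alpha_i^{3/2}$. This gives

$$|\nabla^3\Phi_0[h,h,h]|\le(9p+10p^{3/2})\sqrt m+18\sqrt{pm}+12\sqrt m\le50p^{3/2}\sqrt m.$$

Also $|\nabla\Phi_0^Th|\le\sqrt{Nm}$. Therefore $\Phi:=625\,mp^3\,\Phi_0$ satisfies both differential inequalities, with $\vartheta=625\,m^2Np^3$.

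It remains to check the behavior at the boundary. If $\{b_i:i\in J\}$ is a basis of $\mathbb R^N$, then Hadamard's inequality and $\gamma^p/p\ge\ln\gamma$ give

$$\Psi(z)\ge\ln|\det(b_i)_{i\in J}|+\sum_{i\in J}z_i.$$

As $x$ tends to a boundary point of $\mathcal F$, all $\phi_i$ stay bounded below and some $\phi_i$ tends to infinity. Choosing $J$ to contain that index shows that $\Phi\to\infty$. This proves Theorem 4.3. ∎

### 5.4 A Second Stage with One Degree of Freedom

Put $L:=2^{48K^3}$ and $\tau:=\ln L\ge32K^3$. Scenario $k\in[K]$ has the constraints

$$y_1=x_1+L^kx_2,\qquad y_2+y_3=x_1,\qquad y_2+y_4=L^kx_3,\qquad y_5=x_4-2kx_5+k^2x_6.$$

For $K\ge3$ the cone $\mathcal F$ contains no line. The scenario barriers are

$$\phi_k=-\ln y_1-\ln y_5+\chi(x_1,L^kx_3),\qquad\chi(A,B):=\min_y\{-\ln y-\ln(A-y)-\ln(B-y)\}.$$

At the minimizer in $\chi$, put $\beta:=y/(A-y)$. The optimality condition is $y/(B-y)=1-\beta$. Hence $0<\beta<1$ and

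$$-A\,\partial_A\chi=1+\beta,\qquad-B\,\partial_B\chi=2-\beta.$$

Moreover, $\beta=(1+\beta)y/A\le2B/A$, and likewise $1-\beta\le2A/B$. Consequently

$$|\beta-\mathbf 1[A<B]|\le2e^{-|\ln(A/B)|}. \tag{5.3}$$

We use the following points of $\mathcal F$, with real parameters $\theta,\omega,t$:

$$x=\big(e^{\theta/2},\ e^{\omega-\theta/2},\ e^{-\theta/2},\ t^2+\eta,\ t,\ 1\big),\qquad\eta:=1/(4K^2).$$

At such a point scenario $k$ has $y_5=(t-k)^2+\eta$ and $A/B=e^{\theta-k\tau}$. Let $\beta_k$ be its value of $\beta$, and put $\alpha_k:=1/(1+e^{\theta-k\tau-\omega})$. Differentiation gives

$$\partial_\theta\phi_k=\alpha_k-\beta_k,\qquad\partial_\omega\phi_k=-\alpha_k\in(-1,0),\qquad|\partial_t\phi_k|\le\eta^{-1/2}=2K. \tag{5.4}$$

Put $E(\theta):=3\exp(-\operatorname{dist}(\theta,\tau\mathbb Z))$. Its integral over one period is at most $6$. By (5.3) and (5.4),

$$\begin{aligned}\big|\partial_\theta\phi_k-\mathbf 1[k\tau\le\theta<(k+1)\tau]\big|&\le E(\theta)&&\text{if }\omega=\tau,\\ |\partial_\theta\phi_k|&\le E(\theta)&&\text{if }\omega=0.\end{aligned} \tag{5.5}$$

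Thus for $\omega=\tau$ the scenario barriers rise one after another as $\theta$ increases, while for $\omega=0$ they are nearly independent of $\theta$.

Let $\Phi$ be a weighted barrier. By Lemma 2.1(i) it suffices to show $\bar w\ge K-1$, so we may assume $\bar w\le K$. At $t=k$, we apply A1 to $\eta$ times the unit vector of $x_4$. This gives $w_k+\eta\bar w\ge1$, and hence

$$w_k\ge1-\frac1{4K}\qquad\text{whenever }t=k. \tag{5.6}$$

We now follow a closed curve that starts at $(\theta,\omega,t)=(\tau,\tau,1)$.

1. For $k=1,\dots,K$, move $t$ to $k$ and then raise $\theta$ from $k\tau$ to $(k+1)\tau$. At the end, move $t$ back to $1$. By (5.5) and (5.6), the moves in $\theta$ increase $\Phi$ by at least $(K-\frac14)\tau-6K\bar w$. By (5.4), the moves in $t$ decrease it by at most $4K^2\bar w$.

2. Lower $\omega$ to $0$. By (5.4), $\Phi$ does not decrease.

3. Lower $\theta$ to $\tau$. By (5.5), $\Phi$ decreases by at most $6K\bar w$.

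4. Raise $\omega$ to $\tau$. By (5.4), $\Phi$ decreases by at most $\bar w\tau$.

The total change of $\Phi$ is zero. Therefore

$$\bar w\tau\ge(K-\tfrac14)\tau-(12K+4K^2)\bar w\ge(K-\tfrac14)\tau-16K^3.$$

Since $\tau\ge32K^3$, we obtain $\bar w\ge K-\frac34$. This proves Theorem 4.4. ∎

## 6. Concluding Remarks

The lower bounds measure the cost of treating a scenario as a unit. For square recourse matrices, the Lee–Sidford barrier of the $mK$ individual inequalities has parameter $n$ up to logarithms. With one weight for each group of $m$ inequalities, the best barrier parameter can be of order $n^m$. When the second stage involves a minimization, it can be of order $K$ in fixed dimension.

The results do not bound every decomposition method. Theorem 4.1 counts short steps from approximately centered points, and it requires A1–A3 away from the iterates as well as at them. It does not cover long steps, or weights controlled only along the trajectory. Separate weights for individual second stage variables are outside our model, as are additional barrier terms, such as a log-determinant of the scenario Hessians. The question raised in [6] is therefore answered negatively only for the direct extension, with one stable scalar weight per block of inequalities.

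Two questions remain open. Theorems 4.2 and 4.4 use the fact that $g$ is exactly a gradient, and we do not know whether A1 and A2 alone force the total weight to grow like a power of $K$ when both $n$ and $m$ are fixed. For square recourse matrices, we also do not know whether they force the full exponent $m$ of Theorem 4.2.

## References

[1] X. Allamigeon, S. Gaubert and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[2] M. B. Cohen and R. Peng. $\ell_p$ row sampling by Lewis weights. *Proc. STOC*, 2015.

[3] A. Deza, E. Nematollahi and T. Terlaky. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. *Math. Program.* 113, 2008.

[4] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *Proc. FOCS*, 2014.

[5] Y. T. Lee and A. Sidford. Solving linear programs with $\tilde O(\sqrt{\mathrm{rank}})$ linear system solves. arXiv:1910.08033, 2019.

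[6] Y. P. Liu, R. Peng, C. Tang, A. Weng and J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003, 2025.

[7] N. S. Manoj and K. K. Patel. Distributionally robust linear regression with block Lewis weights. arXiv:2607.00252, 2026.

[8] S. Mehrotra and M. G. Özevin. Decomposition based interior point methods for two-stage stochastic convex quadratic programs with recourse. *Oper. Res.* 57, 2009.

[9] S. Mehrotra and M. G. Özevin. Convergence analysis of a weighted barrier decomposition algorithm for two stage stochastic programming. Technical Report 2007-07, Northwestern University.

[10] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming.* SIAM, 1994.

[11] S. Padmanabhan. Computing Lewis weights to high precision by fixed-point iteration. arXiv:2609.04338, 2026.

[12] Z. Song and R. Zhang. A matrix Lee–Sidford barrier and faster semidefinite programming. arXiv:2611.30757, 2026.

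[13] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Math. Program.* 73, 1996.

[14] G. Zhao. A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs. *Math. Program.* 90, 2001.
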